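\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cqfd}{\hfill$\Box$}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{df}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of efficiency in the truncation model\\ for Species Richness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Koladjo, Ohannessian and Gassiat that their estimator is asymptotically efficient in the semiparametric truncation model for species richness. Pooling all abundances above the threshold into one cell produces a finite model with no nuisance parameter. The estimator maximizes the likelihood of this model, and the score of this model is the efficient score. Efficiency then follows from one exact identity between finite sums. The proof uses no empirical process theory and no general theorem on efficient estimators, and it needs one continuous derivative instead of two.
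\end{abstract}

\section{Introduction}

The species richness problem asks for the number $N$ of species in a population, given the abundances of those that appear in a sample. The evidence about the missing species comes mostly from the rare ones, and several well-known estimators rely on the small counts (\cite{Ch84}, \cite{BVLVA13}). \cite{KOG}, henceforth KOG, gave this practice a semiparametric basis. In their model a parametric law for rare species is mixed with an arbitrary law carried by the integers above a threshold. Their main theorem says that a stepwise conditional likelihood estimator of the finite-dimensional parameters is asymptotically efficient.

The only earlier proof we know of is theirs. It computes the efficient scores in closed form, and differentiates them to get a bracketing entropy bound and a Donsker property. It then checks the efficient score equations, a no-bias condition and two $\LL^2$ conditions, and concludes by Theorem~25.54 of \cite{AWV98}. We replace this argument by three elementary steps:

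\begin{itemize}
\item We observe that the estimator is exactly the maximum likelihood estimator for the data in which all large abundances are pooled. This takes one factorization.

\item We show that the score of the pooled model is the efficient score, without computing either. They share three properties which determine a function uniquely.

\item We rewrite the likelihood equation as a linear system for the estimation error, whose matrix tends to the efficient information. No score is differentiated.
\end{itemize}

Consistency is proved along the way, so no result of KOG is assumed. All proofs are in the Appendix.

\section{Model and Estimator}

\subsection{Truncation Model}

The model and the estimator are those of KOG. For an integer $\tau\geq1$, let $\mathcal{F}_\tau$ be the set of probability distributions on $\{\tau+1,\tau+2,\dots\}$. Let $R_\theta$, $\theta\in\varTheta\subset\R^k$, be probability distributions on $\{0,1,\dots\}$ that are positive on $\{1,\dots,\tau\}$, and fix $\alpha>0$. The abundances $X_1,\dots,X_N$ are independent with common law
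\[
 f_{\eta,F}=qR_\theta+(1-q)F,\qquad
 \eta=(q,\theta)\in[\alpha,1)\times\varTheta,\quad F\in\mathcal{F}_\tau .
\]
Only the nonzero abundances $X_1^+,\dots,X_D^+$ are observed. Given $D$, they are independent with law
\[
 f^+_{\eta,F}(x)=\frac{f_{\eta,F}(x)}{1-qR_\theta(0)},\qquad x\geq1 .
\]

\subsection{Estimator of the Number of Species}

Write $n_x=\#\{i:X_i^+=x\}$ and $D_\tau=n_1+\dots+n_\tau$, and put
\[
 A_\theta=\sum_{x=1}^\tau R_\theta(x),\qquad
 S_\theta(x)=\frac{R_\theta(x)}{A_\theta}\quad(1\leq x\leq\tau).
\]
The estimator $\hat\eta=(\hat q,\hat\theta)$ is defined by
\begin{equation}\label{eq:est}
 \hat\theta\in\operatorname*{arg\,max}_{\theta\in\varTheta}\prod_{x=1}^\tau S_\theta(x)^{n_x},
 \qquad
 \frac1{\hat q}=R_{\hat\theta}(0)+\frac{D}{D_\tau}A_{\hat\theta},
\end{equation}
and $N$ is estimated by $D/(1-\hat qR_{\hat\theta}(0))$. Any measurable maximizer may be used, and $\hat\eta$ is arbitrary when $D_\tau=0$. KOG cap $\hat q$ at $1$. We leave it uncapped, which changes none of our conclusions, since the limit of $\hat q$ in Theorem~\ref{th:cons} is smaller than $1$.

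\subsection{Relationship to Multinomial Estimators}

Call $Y_i=\min(X_i^+,\tau+1)$ the \emph{pooled} abundances. Their law on $\{1,\dots,\tau+1\}$ does not involve $F$. It is
\begin{equation}\label{eq:pooled}
 p_\eta(y)=
 \begin{cases}
  \pi_\eta S_\theta(y)&\text{if } y\leq\tau,\\
  1-\pi_\eta&\text{if } y=\tau+1,
 \end{cases}
 \qquad\text{where}\quad
 \pi_\eta=\frac{A_\theta}{1/q-R_\theta(0)} .
\end{equation}
Since $R_\theta(0)+A_\theta\leq1$, this is a positive probability vector for every $\eta\in(0,1)\times\varTheta$.

\begin{prop}\label{prop:mle}
If $D_\tau>0$ and $\hat q<1$, then $\hat\eta$ maximizes $\prod_{i=1}^Dp_\eta(Y_i)$ over $(0,1)\times\varTheta$.
\end{prop}

This places $\hat\eta$ in the classical theory of multinomial likelihood (\cite{Cr46}, \cite{Ra57,Ra61}, \cite{Bi64}), which \cite{Sa72} extended to an unknown number of trials. That second derivatives are unnecessary in that theory is known from the work of Rao and Birch. We quote none of these theorems, because the case we need can be proved in a few lines.

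\section{Analysis of the Estimator}

\subsection{The semiparametric framework}\label{sec:frame}

Let $\eta_0=(q_0,\theta_0)$, $\tau_0$ and $F_0\in\mathcal{F}_{\tau_0}$ be the true parameters, and let $f_0$ and $f_0^+$ be the corresponding laws. We realize $X_1,X_2,\dots$ as a single sequence, and take all limits as $N\to\infty$.

Let $\tau=\tau_0$. The \emph{parametric score} $\dot\ell$ is the gradient of $\eta\mapsto\log f^+_{\eta,F_0}$ at $\eta_0$. A \emph{nuisance score} is the score at $t=0$ of a path $t\mapsto f^+_{\eta_0,F_t}$, $t\in[0,\varepsilon)$, which is differentiable in quadratic mean and has $F_t\in\mathcal{F}_\tau$. As usual, scores are understood to be centred elements of $\LL^2(f_0^+)$. For $\dot\ell$ this is also a standing convention of KOG, who project $\dot\ell$ in $\LL^2(f_0^+)$ and use its centring in the form $\sum_x\nabla_\theta R_\theta(x)=0$.

Let $\varPi$ be the orthogonal projection of $\LL^2(f_0^+)$ onto the closed linear span of the nuisance scores, applied to vectors coordinatewise. The \emph{efficient score} and the \emph{efficient information} are
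\[
 \tilde\ell=\dot\ell-\varPi\dot\ell,\qquad
 \tilde I=\sum_{x\geq1}\tilde\ell(x)\tilde\ell(x)^{\top}f_0^+(x).
\]
We keep the definition of efficiency used by KOG.

\begin{df}
The estimator $\hat\eta$ is \emph{asymptotically efficient} at $\eta_0$ if
\begin{equation}\label{eq:eff}
 \sqrt D\,(\hat\eta-\eta_0)=\frac1{\sqrt D}\sum_{i=1}^D\tilde I^{-1}\tilde\ell(X_i^+)+o_P(1).
\end{equation}
\end{df}

\subsection{Consistency and Efficiency}

\paragraph{Assumptions}
\begin{enumerate}
\item{} [Compactness] The set $\varTheta$ is compact.
\item{} [Identifiability] The map $\theta\mapsto S_\theta$ is one-to-one on $\varTheta$.
\item{} [Continuity] The function $\theta\mapsto R_\theta(x)$ is continuous for $0\leq x\leq\tau$, and positive for $1\leq x\leq\tau$.
\end{enumerate}
These are the assumptions of KOG, with continuity at $x=0$ made explicit. It serves only for the consistency of $\hat q$, where they use it too, and it is part of the smoothness hypothesis of their efficiency theorem. The next two statements are their Theorems~1 and~2, with almost sure convergence in place of convergence in probability, and $\mathcal{C}^1$ in place of $\mathcal{C}^2$.

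\begin{theo}\label{th:cons}
Under Assumptions 1--3, the following hold almost surely.
\begin{itemize}
\item[$(i)$] If $\tau\leq\tau_0$, then $\hat\eta\to\eta_0$.
\item[$(ii)$] Whether or not $\tau\leq\tau_0$, the distance from $\hat\theta$ to the set of maximizers of $M(\theta)=\sum_{x=1}^\tau f_0^+(x)\log S_\theta(x)$ tends to zero.
\end{itemize}
\end{theo}

\begin{theo}\label{th:eff}
Let $\tau=\tau_0$ and let Assumptions 1--3 hold. Suppose that $\theta_0$ is interior to $\varTheta$, that $\theta\mapsto R_\theta(x)$ is $\mathcal{C}^1$ near $\theta_0$ for each $x$, and that $\tilde I$ is invertible. Then $\hat\eta$ is asymptotically efficient at $\eta_0$.
\end{theo}

The link between Theorem~\ref{th:eff} and the pooled model is Proposition~\ref{prop:score} in Section~\ref{sec:score}. It identifies $\tilde\ell$ with the value at $\eta_0$ of the \emph{pooled score}
\[
 s_\eta(y)=\frac{\dot p_\eta(y)}{p_\eta(y)},\qquad\text{where } \dot p_\eta(y)=\nabla_\eta\, p_\eta(y).
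\]

\begin{remark}
The proofs need no formula for $s_\eta$, but one is useful for comparison. With $B_\theta=\sum_{x=0}^\tau R_\theta(x)$, Equation~\eqref{eq:pooled} gives
\[
 s_\eta(y)=\frac{\nabla_\eta[qR_\theta(y)]}{qR_\theta(y)}\ind\{y\leq\tau\}
 -\frac{\nabla_\eta[qB_\theta]}{1-qB_\theta}\ind\{y>\tau\}
 +\frac{\nabla_\eta[qR_\theta(0)]}{1-qR_\theta(0)} .
\]
Its coordinates are the expressions in Proposition~3 of KOG. Thus \eqref{eq:eff} is, term for term, the expansion that they assert.
\end{remark}

\section{Conclusion}

Because the law of the abundant species is arbitrary, the efficient score cannot distinguish one large abundance from another. The estimator does not distinguish them either. Both therefore belong to a model with $\tau+1$ cells, where first-order calculus is enough. Like the original proof, ours concerns a fixed threshold, and it does not cover the data-driven choice of $\tau$ that KOG propose as a heuristic.

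\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:mle}}

By \eqref{eq:pooled},
\[
 \prod_{i=1}^Dp_\eta(Y_i)=\Big[\pi_\eta^{D_\tau}(1-\pi_\eta)^{D-D_\tau}\Big]\cdot\Big[\prod_{x=1}^\tau S_\theta(x)^{n_x}\Big].
\]
The second bracket is maximal at $\hat\theta$ by definition. The equation for $\hat q$ in \eqref{eq:est} says that $\pi_{\hat\eta}=D_\tau/D$, which maximizes the first bracket. \cqfd

\subsection{Proof of Theorem~\ref{th:cons}}

We use the standard compactness argument, in the tradition of \cite{Wa49}. By the strong law of large numbers, almost surely $n_x/D\to f_0^+(x)$ for $1\leq x\leq\tau$. Fix such an outcome, and let $\hat\theta\to\theta^*$ along a subsequence. For any $\theta\in\varTheta$, passing to the limit in
\[
 \sum_{x=1}^\tau\frac{n_x}{D}\log S_{\hat\theta}(x)\geq\sum_{x=1}^\tau\frac{n_x}{D}\log S_\theta(x)
\]
gives $M(\theta^*)\geq M(\theta)$. Since $\varTheta$ is compact, $(ii)$ follows.

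If $\tau\leq\tau_0$, then $f_0^+=\pi_{\eta_0}S_{\theta_0}$ on $\{1,\dots,\tau\}$. So $M(\theta_0)-M(\theta)$ is $\pi_{\eta_0}$ times the Kullback--Leibler divergence between $S_{\theta_0}$ and $S_\theta$, which is positive for $\theta\neq\theta_0$ by Assumption~2. Hence $\hat\theta\to\theta_0$. As $D_\tau/D\to\pi_{\eta_0}>0$, we also get $1/\hat q\to R_{\theta_0}(0)+A_{\theta_0}/\pi_{\eta_0}=1/q_0$. \cqfd

\subsection{The efficient score is the pooled score}\label{sec:score}

\begin{prop}\label{prop:score}
In the setting of Theorem~\ref{th:eff}, $\tilde\ell(x)=s_{\eta_0}(\min(x,\tau+1))$ whenever $f_0^+(x)>0$. Consequently $\tilde I=\sum_{y=1}^{\tau+1}s_{\eta_0}(y)\,\dot p_{\eta_0}(y)^\top$.
\end{prop}

\paragraph{Proof}
At most one function on the support of $f_0^+$ is
\[
 \text{(a) equal to $\dot\ell$ on $\{1,\dots,\tau\}$,}\qquad
 \text{(b) constant beyond $\tau$,}\qquad
 \text{(c) centred,}
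\]
because $\{x>\tau\}$ has positive mass, so that (a) and (c) fix the constant in (b).

The function $x\mapsto s_{\eta_0}(\min(x,\tau+1))$ clearly satisfies (b). It satisfies (a) because $p_\eta=f^+_{\eta,F_0}$ on $\{1,\dots,\tau\}$, and (c) because $\sum_y\dot p_\eta(y)=\nabla_\eta 1=0$.

Now consider $\tilde\ell$. Nuisance scores are centred, and they vanish on $\{1,\dots,\tau\}$, where $f^+_{\eta_0,F}$ does not depend on $F$. Both properties pass to their closed linear span, hence to $\varPi\dot\ell$. So $\tilde\ell$ satisfies (a) and (c). For (b), take $z>\tau$ with $f_0(z)>0$, and let $\delta_z$ be the point mass at $z$. Along the path $F_t=(1-t)F_0+t\delta_z$ we have
\[
 f^+_{\eta_0,F_t}=f_0^+\,(1+th_z),\qquad h_z=\frac{(1-q_0)(\delta_z-F_0)}{f_0}.
\]
The function $h_z$ is bounded, since $(1-q_0)F_0\leq f_0$, and so it is the score of this path. It is therefore orthogonal to $\tilde\ell$:
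\[
 0=\sum_x\tilde\ell(x)h_z(x)f_0^+(x)
 =\frac{1-q_0}{1-f_0(0)}\Big(\tilde\ell(z)-\sum_x\tilde\ell(x)F_0(x)\Big).
\]
Thus $\tilde\ell(z)$ does not depend on $z$, which is (b). \cqfd

\begin{remark}
KOG obtain (b) from a similar two-point perturbation. Their computation takes $F_0$ positive beyond $\tau$ and uses only paths of the form $F_0(1+tG)$. In that case our paths have this form, with $G=\delta_z/F_0(z)-1$, so the proof above applies unchanged to their tangent set.
\end{remark}

\subsection{Proof of Theorem~\ref{th:eff}}

We centre the likelihood equation at the fitted law. This is a classical device, which also underlies Theorem~25.54 of \cite{AWV98}. All sums over $y$ run over $\{1,\dots,\tau+1\}$.

Let $\hat p$ be the empirical distribution of $Y_1,\dots,Y_D$, and let $Z=\sqrt D\,(\hat p-p_{\eta_0})$, with $Z=0$ if $D=0$. Given $D$, the count $D\hat p(y)$ is binomial with parameters $D$ and $p_{\eta_0}(y)$. Hence $\E[Z(y)^2]\leq1/4$, and $Z=O_P(1)$.

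Choose an open ball $V\subset(0,1)\times\varTheta$, centred at $\eta_0$, on which $\eta\mapsto p_\eta$ is $\mathcal{C}^1$. For $\eta\in V$ put
\[
 J(\eta)=\sum_ys_\eta(y)\int_0^1\dot p_{\eta_0+t(\eta-\eta_0)}(y)^\top\,\mathrm{d}t .
\]
Both $s_\eta$ and $J(\eta)$ are continuous in $\eta$, and $J(\eta_0)=\tilde I$ by Proposition~\ref{prop:score}. By Theorem~\ref{th:cons}, with probability tending to one, $D_\tau>0$, $\hat\eta\in V$ and $J(\hat\eta)$ is invertible. On this event,
\[
 \sum_ys_{\hat\eta}(y)\,\hat p(y)=0=\sum_ys_{\hat\eta}(y)\,p_{\hat\eta}(y).
\]
The first equality holds because $\hat\eta$ is an interior maximizer of the pooled likelihood (Proposition~\ref{prop:mle}), and the second because $\sum_y\dot p_\eta(y)=0$. Subtracting $\sum_ys_{\hat\eta}(y)p_{\eta_0}(y)$ from both sides and multiplying by $\sqrt D$ gives the exact identity
\[
 \sum_ys_{\hat\eta}(y)Z(y)
 =\sqrt D\sum_ys_{\hat\eta}(y)\big(p_{\hat\eta}(y)-p_{\eta_0}(y)\big)
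 =J(\hat\eta)\,\sqrt D\,(\hat\eta-\eta_0).
\]
Since $J(\hat\eta)^{-1}s_{\hat\eta}(y)\to\tilde I^{-1}s_{\eta_0}(y)$ in probability and $Z=O_P(1)$, we obtain
\[
 \sqrt D\,(\hat\eta-\eta_0)=\tilde I^{-1}\sum_ys_{\eta_0}(y)Z(y)+o_P(1).
\]
Finally $\sum_ys_{\eta_0}(y)p_{\eta_0}(y)=0$, so by Proposition~\ref{prop:score},
\[
 \sum_ys_{\eta_0}(y)Z(y)=\frac1{\sqrt D}\sum_{i=1}^Ds_{\eta_0}(Y_i)=\frac1{\sqrt D}\sum_{i=1}^D\tilde\ell(X_i^+).
\]
This proves \eqref{eq:eff}. \cqfd

\begin{thebibliography}{10}

\bibitem[Birch(1964)]{Bi64}
Birch, M. W. 1964. A new proof of the Pearson--Fisher theorem. \emph{Annals of Mathematical Statistics}, \textbf{35}, 817--824.

\bibitem[B\"ohning et al.(2013)]{BVLVA13}
B\"ohning, D., Vidal-Diez, A., Lerdsuwansri, R., Viwatwongkasem, C., \& Arnold, M. 2013. A generalization of Chao's estimator for covariate information. \emph{Biometrics}, \textbf{69}, 1033--1042.

\bibitem[Chao(1984)]{Ch84}
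Chao, A. 1984. Nonparametric estimation of the number of classes in a population. \emph{Scandinavian Journal of Statistics}, \textbf{11}, 265--270.

\bibitem[Cram\'er(1946)]{Cr46}
Cram\'er, H. 1946. \emph{Mathematical Methods of Statistics}. Princeton University Press.

\bibitem[Koladjo, Ohannessian \& Gassiat(2017)]{KOG}
Koladjo, F., Ohannessian, M. I., \& Gassiat, E. 2017. A truncation model for estimating species richness. arXiv:1705.07509. Published in \emph{The International Journal of Biostatistics}, 2019, article 20170035. Our numbering and comparisons refer to the arXiv version.

\bibitem[Rao(1957)]{Ra57}
Rao, C. R. 1957. Maximum likelihood estimation for the multinomial distribution. \emph{Sankhy\=a}, \textbf{18}, 139--148.

\bibitem[Rao(1961)]{Ra61}
Rao, C. R. 1961. Asymptotic efficiency and limiting information. \emph{Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, \textbf{1}, 531--545.

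\bibitem[Sanathanan(1972)]{Sa72}
Sanathanan, L. 1972. Estimating the size of a multinomial population. \emph{Annals of Mathematical Statistics}, \textbf{43}, 142--152.

\bibitem[van der Vaart(1998)]{AWV98}
van der Vaart, A. W. 1998. \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wald(1949)]{Wa49}
Wald, A. 1949. Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, \textbf{20}, 595--601.

\end{thebibliography}
\end{document}
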